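# Shape and Shared Content

Claude

*Autonomous unpublished manuscript*

### A Decidability Dichotomy for List-Like Inductive Predicates

**Abstract.** Calvanese, Kotek, Šimkus, Veith and Zuleger verify pointer programs by combining list segments from separation logic, which describe the shape of the heap, with a description logic, which describes its content. We determine how far list segments can be replaced by user-defined predicates that force cells to share content pointers. We consider list-like predicates (one cell per rule, connected, without branching recursion), and we let the content formula see which rule allocated each cell. For every such predicate, satisfiability together with a content formula is decidable if and only if two disjoint chains of shared pointers can interleave only boundedly often. This criterion is itself decidable. The positive half holds for two-variable logic with counting, even when the fields constrained by the predicate form graphs of unbounded tree-width. The negative half holds for the original description logic. We also show that the criterion fails for trees.

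## 1 Introduction

A specification of a dynamic data structure says how its cells are linked and how the objects stored in them are related. Calvanese et al. [1] use a different language for each task. Separation logic describes the *shape*, by list segments and single cells, and a description logic $\mathcal L$ describes the *content*. Their verification conditions can be checked automatically because satisfiability of a shape together with a content formula is decidable.

A list segment says nothing about the content pointers of its cells. User-defined inductive predicates often do. They may say that all members of a team work for the same project, or that each flight of an itinerary starts where the previous one ends. Such a predicate requires certain pointers to be equal, but leaves their common target to the content formula.

The closest known extension of [1] is due to Kotek, Veith and Zuleger [11]. It allows any shape definable in monadic second-order logic (MSO), provided that the relations mentioned by the shape have bounded tree-width. Shared content pointers violate this hypothesis: the shape mentions them, and they may point anywhere in the heap.

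In this paper we find exactly how much sharing a list-like predicate may impose. As in [1], the content formula has names for the parts of the shape; here it has one concept for each inductive rule.

**Overview and Contributions:**

- In Section 2 we define list-like shapes. A *chain* is a sequence of cells in which neighbors share a content pointer. A *ladder* is a pair of interleaving chains that use different pointers.
- Our lower bound (Theorem 1(c)) shows that *every* list-like shape with unbounded ladders makes content reasoning in $\mathcal L$ undecidable.
- Our main technical result (Theorem 1(b)) shows that this is the only obstruction. Every other list-like shape can be combined decidably with two-variable logic with counting. One can also decide which case applies.
- Theorem 2 gives a tree shape with bounded ladders for which content reasoning is undecidable. The restriction to list-like shapes therefore cannot be dropped.

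Full proofs are in the appendices.

### 1.1 Running Example: The Change Log of a Company

We add a log to the company information system of [1]. Each entry records a reassignment from an old project to a new one. The new project of an entry is the old project of the next:

$$
\begin{aligned}
log_1(x,a)&\Leftarrow \exists a'.\ x\mapsto[next:\mathrm{null},\ old:a,\ new:a']\\
log_1(x,a)&\Leftarrow \exists y,a'.\ x\mapsto[next:y,\ old:a,\ new:a'] * log_1(y,a').
\end{aligned}
$$

The predicate $log_2(x,a,b)$ also records the old and the new manager. It has two more fields, and it passes $b$ along in the same way as $a$.

We will see that content reasoning is decidable for $log_1$ and undecidable for $log_2$.

## 2 Logics for Shapes with Shared Content

### 2.1 Content Formulae

Vocabularies consist of constants and of unary and binary relation symbols. $C^2$ is two-variable first-order logic with counting quantifiers.

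The *concepts* of $\mathcal L$ are built from unary symbols and constants by Boolean operations and $\exists r.C$. Its *roles* are built from binary symbols and products $C\times D$ by union, intersection, difference and inverse $r^-$. Its formulae are Boolean combinations of concept inclusions, role inclusions and functionality assertions. $\mathcal L$ translates into $C^2$ [1].

### 2.2 Inductive Shapes

**Definition 1 (Shape).** A *shape* $\Delta$ consists of a start atom, whose arguments are constants, and finitely many rules

$$p(x,\bar u)\Leftarrow\exists\bar v.\ \Pi\wedge x\mapsto[f_1:t_1,\dots,f_j:t_j]*p_1(y_1,\bar w_1)*\dots*p_s(y_s,\bar w_s).$$

Here $s\ge0$, the $f_i$ are distinct binary symbols called *fields*, and $\Pi$ is a conjunction of disequalities. All terms are among the distinct variables $x,\bar u,\bar v$, and each $y_i$ is one of $t_1,\dots,t_j$.

The shape is *list-like* if its predicates can be ranked so that, in each rule, $p_s$ has rank at most that of $p$, and $p_1,\dots,p_{s-1}$ have smaller rank.

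A constant written in a rule abbreviates a parameter passed down from the start atom. List-like shapes include singly and doubly linked lists, and nested lists and skip lists of any fixed depth.

An *unfolding* is a finite derivation tree of the start atom, with fresh existential variables at each node. Its nodes are called *cells* and are ordered by preorder $<$. We count the constants of the start atom among its variables.

A variable *occurs* at a cell if it appears in the rule instance there. It is *stored* in the cell if it is one of the $t_i$, and it is the *address* of the cell if it is $x$. A variable that is not an address is *dangling*. We discard unfoldings that contain a disequality $v\ne v$, use an address twice, or use null or a Boolean constant as an address.

**Definition 2 (Model).** A finite structure satisfies $\Delta$ if there are an unfolding and a valuation $h$ of its variables such that:

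1. $h$ agrees with the structure on constants, satisfies the disequalities, and is injective on addresses. We identify a cell with the value of its address.
2. $Alloc$ is the set of cells. For each rule $r$, the *rule concept* $A_r$ is the set of cells at which $r$ is applied.
3. Each cell has exactly one $f$-successor for each field $f$. This successor is $h(t)$ if the rule instance at the cell contains $f:t$.

A dangling variable may take any value, including a cell. Rule concepts play the role of the concepts $P_i$ by which [1] names the parts of the heap.

*Remark.* The memory structures of [1] also have an infinite pool of unused addresses. This does not affect our results. Pool elements fall into finitely many classes of interchangeable elements, and a $C^2$ sentence with thresholds at most $t$ cannot distinguish class sizes of $t+2$ or more. Hence satisfiability in memory structures reduces to finite satisfiability. Our lower bounds are unaffected by adding a pool.

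### 2.3 Chains and Ladders

For subsets $A,B$ of a linear order, let $\operatorname{alt}(A,B)$ be the largest $n$ for which there are

$$a_1<b_1<\dots<a_n<b_n\qquad(a_i\in A,\ b_i\in B).$$

By the pigeonhole principle,

$$\operatorname{alt}\Big(\bigcup_iA_i,\ \bigcup_jB_j\Big)\le\sum_{i,j}\operatorname{alt}(A_i,B_j).\tag{1}$$

**Definition 3 (Ladder).** A *chain* in an unfolding is a sequence $x_0v_1x_1\cdots v_tx_t$, with $t\geq1$, of distinct cells $x_i$ and distinct dangling variables $v_i$, where $v_i$ is stored in both $x_{i-1}$ and $x_i$.

A *ladder of length $n$* consists of two chains in one unfolding that have no common variable and whose sets of cells $P,Q$ satisfy $\operatorname{alt}(P,Q)\ge n$. A shape has *bounded ladders* if, for some $n$, none of its unfoldings contains a ladder of length $n$.

The two chains may share cells, and they need not follow the order $<$.

### 2.4 Running Example: Ladders in the Log

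Start the logs with distinct program variables as arguments. The chains of $log_1$ are intervals of the list. Two chains without a common variable share at most an endpoint, so there is no ladder of length 2. Nevertheless, the heaps of $log_1$ have unbounded tree-width, because $new$ can be any function on the cells.

In $log_2$, the project chain and the manager chain both visit every cell. Hence its ladders are unbounded.

A list of teams, each of which is a list of employees sharing one project pointer, has chains of bounded length. It therefore has bounded ladders.

## 3 The Limits of Content Analysis

### 3.1 The Dichotomy

**Theorem 1 (Dichotomy).** *Let $\Delta$ be a list-like shape, and let content formulae use its rule concepts.*

*(a) It is decidable, given $\Delta$, whether $\Delta$ has bounded ladders.*

*(b) If it has, satisfiability of $\Delta\wedge\varphi$ is decidable for $\varphi\in C^2$, by a single algorithm with input $\Delta$ and $\varphi$.*

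*(c) If it has not, then for this fixed $\Delta$, satisfiability of $\Delta\wedge\varphi$ is $\Sigma^0_1$-complete, already for $\varphi\in\mathcal L$.*

The three parts are proved in Appendices A, C and B, respectively. We claim no complexity bound in (b).

A verification condition of [1] is the negated conjunction of a shape annotation and a $C^2$ sentence. By (b), it remains decidable when the annotation is any list-like shape with bounded ladders. By (c), for every other list-like shape, even validity of the triples $\{\Delta\wedge\varphi\}\ skip\ \{false\}$ is not recursively enumerable. These triples then have no sound and complete effective proof system.

Part (c) needs some access to the rules. Otherwise one could add to $log_2$ the alternative of being an arbitrary list, which keeps the ladders and removes the constraint. For $log_2$ itself this is no restriction: when null is unallocated, the test $next=\mathrm{null}$ defines the rule concepts.

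### 3.2 Running Example: Zipping Two Chains

Take disjoint stretches $x_0,x_1,\dots$ and $y_0,y_1,\dots$ of a log, and impose the content formula $old\sqsubseteq new^-$ on them. Applying the shape and the formula in turn gives

$$new(x_0)=y_0\ \Rightarrow\ old(x_1)=y_0\ \Rightarrow\ new(y_0)=x_1\ \Rightarrow\ old(y_1)=x_1\ \Rightarrow\ new(x_1)=y_1,$$

and so on. The stretches close like a zipper, and a word can be copied from one to the other.

Zipping uses up the pointers of a chain. In $log_2$ a stretch has two chains, so it can receive a word through one and pass it on through the other. This suffices to simulate a Turing machine. Appendix B carries out the simulation in an arbitrary list-like shape with unbounded ladders.

### 3.3 Deciding Shapes with Bounded Ladders

The proof of Theorem 1(b) has three steps.

First, we replace the content formula by counting conditions and an involution, which pairs each pointer from $x$ to $y$ with the pointer from $y$ to $x$ when there is one. The involution must map shared pointers to pointers of a common cell. It therefore matches whole connected sets of pointers, as in the zipper.

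Second, we show that without long ladders these sets interleave only boundedly often.

Third, we use this bound to sort the pointers so that matching sets become adjacent. An automaton with counters recognizes the sorted words, and on them the involution can be taken to have bounded tree-width.

### 3.4 Trees

The following variant of $log_1$ shares one content pointer along each edge of a binary tree with sibling links:

$$
\begin{aligned}
tree(x,s,a)\Leftarrow{}& x\mapsto[sib:s,\ up:a]\\
tree(x,s,a)\Leftarrow{}& \exists y,z,b,c.\ x\mapsto[sib:s,\ up:a,\ left:y,\ right:z,\ lv:b,\ rv:c]\\
&\qquad * tree(y,z,b)*tree(z,y,c).
\end{aligned}
$$

Let $\Delta_{tree}$ have the start atom $tree(o_{root},\mathrm{null},\mathrm{null})$.

**Theorem 2.** *The shape $\Delta_{tree}$ has no ladder of length 9. Yet satisfiability of $\Delta_{tree}\wedge\varphi$ is undecidable for $\varphi\in\mathcal L$ with rule concepts.*

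The proof is in Appendix D. We leave the classification of tree shapes open.

## 4 Related Work

**Two-variable logics.** The procedure of [1] rests on the decidability of $C^2$ with two forests [2]. Later results allow several reachability assertions in a description logic [10], MSO conditions on a reduct of bounded tree-width [11], and, without counting, arbitrarily many successor relations [8]. In each of them the shape constrains designated relations by reachability, or as a graph of bounded tree-width. The constraint $new(x)=old(next(x))$ of $log_1$ is of neither kind.

**Separation logic.** Our rules satisfy the progress and connectivity conditions of Iosif, Rogalewicz and Šimáček [7]. They need not satisfy establishment, which excludes dangling existential variables. Echenim, Iosif and Peltier [4] decide entailments for a class of non-established rules by passing to normal models of bounded tree-width. They have no content formula that can force dangling pointers back into the heap.

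**Related ideas.** Equations between role paths are a classical source of undecidability in description logics [14]. Here they are fixed by the shape, and the task is to tell which ones are harmful. The normal form, stars and first coloring in Appendix C.1 follow the standard treatment of $C^2$ [6, 13], and redirecting witnesses to a small pool goes back to [5]. Parikh automata are due to Klaedtke and Rueß [9]. Matching pieces of words by counting their types appears in work on two successor relations [12].

## A Unfoldings as Words

We use the effective equivalence of MSO and finite automata on words, the decidability of Presburger arithmetic, and the following form of Parikh's theorem.

**Semilinearity Theorem** ([3, Chapter 7]). *Given an MSO formula $\theta(X_1,\dots,X_t)$ and a number $w$, one can compute a Presburger formula defining the vectors $(|X_1|,\dots,|X_t|)$ of the tuples that satisfy $\theta$ in finite structures of tree-width at most $w$.*

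The *span* of a set of positions is the least interval containing it. A family of sets has *depth* at most $k$ if each position lies in the spans of at most $k$ members. Such a family can be numbered greedily with $1,\dots,k$ so that members with intersecting spans get different numbers. We *code* it by writing, at each position, the numbers of the members containing that position, with flags for their first and last positions. MSO can recover the family from the code.

The span of a variable is the span of the cells at which it occurs.

**Lemma 1.** *Let $\Delta$ be list-like. The variables of its unfoldings have depth at most a computable number $k$. Code an unfolding by listing its rules in preorder and annotating each variable with its number, its two flags, and whether it is dangling. These codes form an effectively regular language.*

*Proof.* Expand the calls in preorder. The rank drops whenever we enter a call that is not last in its rule, so the stack of pending calls has bounded size. A variable whose span contains the current cell either occurs at that cell or is an argument of a pending call. This bounds the depth. A finite automaton can hold the stack, with the numbers of the arguments, and check the annotations and the conditions for discarding an unfolding. ∎

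**Proof of Theorem 1(a).** A chain can be specified by marking, at each of its cells, the fields that store the preceding and the following variable. Hence MSO can say that $X$ is the set $\{a_1,\dots,a_n\}$ in the alternation of some ladder. By the Semilinearity Theorem we can decide whether these $n$ are bounded, and compute a bound if they are. ∎

**Lemma 2.** *Let $\Delta$ be list-like, and let $\theta$ be an MSO property of unfoldings whose cells are marked by atomic concepts. One can compute an $\mathcal L$-formula with additional concepts such that a model of $\Delta$ expands to a model of this formula if and only if its marked unfolding satisfies $\theta$.*

*Proof.* Take a finite automaton for $\theta$ that reads rules and marks in preorder and guesses the rest of the code. A cell with $s$ children chooses exactly one new concept naming states $q_0,\dots,q_{s+1}$, where the automaton can go from $q_0$ to $q_1$ on the letter of the cell. Call $q_0$ its entry state and $q_{s+1}$ its exit state.

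Require that its $i$-th child has entry state $q_i$ and exit state $q_{i+1}$. This is a concept inclusion, since the rule determines a field pointing to that child. Finally, require that the root has an initial entry state and a final exit state. The possible choices are exactly the accepting runs. ∎

## B Unbounded Ladders: Proof of Theorem 1(c)

Let $\Delta$ be list-like with unbounded ladders. A variable is *local* to an interval if its span lies in that interval.

**Lemma 3.** *For every $N$ there are words $u_0,u,u_1$ such that $u_0u^tu_1$ is a code for all $t\geq1$, and $u$ contains two chains $P,Q$ without common variables such that:*

1. *their variables and the addresses of their cells are local to $u$;*
2. *there are cells $a_1<b_1<\dots<a_N<b_N$ such that $P$ visits $a_1,\dots,a_N$ in this order, $Q$ visits $b_1,\dots,b_N$ in this order, $a_1$ is not first in $P$, and $b_1$ is not first in $Q$.*

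*Proof.* Let an automaton with $e$ states accept the codes. Take a ladder of length $(e+1)N'$, for a large $N'$, and cut its code after every $N'$-th pair $(a_i,b_i)$. Two cuts carry the same state of an accepting run. The factor $u$ between them can be pumped and contains at least $N'$ pairs.

At most $2k$ variables occur in $u$ without being local to it. Delete these variables from the chains, and also delete the cells of $u$ whose addresses are among them. At most $2k$ pairs are lost, and each chain falls into at most $2k+1$ pieces. A piece that meets $u$ lies inside $u$ and satisfies condition 1. Some two pieces, one from each chain, retain at least $(N'-2k)/(2k+1)^2$ pairs.

Apply the Erdős–Szekeres theorem twice to obtain $N+1$ pairs that both pieces visit monotonically. Reverse the pieces if necessary, and drop the first pair. ∎

Finite models can be enumerated, so satisfiability is in $\Sigma^0_1$. For hardness, let $T$ be a deterministic Turing machine started on an empty one-way tape. We may assume that it never repeats a configuration. We write configurations with one symbol per tape square, attaching the state to the scanned square.

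**The formula.** We mark disjoint intervals of cells, called *rows*, and some *in-chains* and *out-chains*. For $d\in\{in,out\}$, the concepts $First_d$ and $Last_d$ mark the ends of the $d$-chains. The concepts $Left_{d,f}$ and $Right_{d,f}$ select, at a cell of a $d$-chain, one field $f$ storing the preceding variable and one storing the following variable, where these exist. All marks are required to lie in $Alloc$.

Every cell of a $d$-chain except the first has exactly one label $Lab_{d,s}$. The label $s$ consists of a configuration symbol or a filler, and a bit telling whether the cell is last. The *word* of a chain is its sequence of configuration symbols.

By Lemma 2 we can require the following.

- There are at least two rows. Each row except the first contains one in-chain, each row except the last contains one out-chain, and no other chains are marked. Each chain visits its symbol-carrying cells in increasing order.
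- The out-word of the first row is the initial configuration, padded with blanks. The in-word of the last row is a halting configuration.
- In every other row, the two words have equal length, the $i$-th symbols of both precede the $(i+1)$-st symbols of both, and the out-word is the successor configuration of the in-word.

The last condition is MSO-definable because corresponding symbols are adjacent. Define the roles

$$L_d=\bigcup_f\big(f\cap(Left_{d,f}\times\top)\big),\qquad R_d=\bigcup_f\big(f\cap(Right_{d,f}\times\top)\big).$$

The formula $\varphi_T$ consists of the requirements above and

$$
\begin{aligned}
&\text{(Z1)}\quad First_{out}\sqsubseteq\exists R_{out}.First_{in}, &&\text{(Z2)}\quad L_{out}\sqsubseteq R_{in}^-,\\
&\text{(Z3)}\quad L_{in}\setminus(Last_{in}\times\top)\sqsubseteq R_{out}^-, &&\text{(Z4)}\quad Lab_{in,s}\sqsubseteq\exists L_{in}.Lab_{out,s}\ \text{ for all }s.
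\end{aligned}
$$

**A model yields a halting run.** Let $x_0,\dots,x_t$ be the cells of an out-chain. By (Z1), $R_{out}(x_0)$ is the first cell of an in-chain $y_0,y_1,\dots$.

Suppose that $i<t$ and $R_{out}(x_i)=y_i$. The shared variable gives $L_{out}(x_{i+1})=y_i$, so $R_{in}(y_i)=x_{i+1}$ by (Z2). Hence $y_{i+1}$ exists and $L_{in}(y_{i+1})=x_{i+1}$. By (Z4), $x_{i+1}$ and $y_{i+1}$ have the same label. Either both are last, or (Z3) gives $R_{out}(x_{i+1})=y_{i+1}$.

By induction, every out-word is the in-word of some row. Starting from the first row, we can thus follow the run of $T$ from row to row. There are finitely many rows and no configuration repeats, so we reach the last row. Hence $T$ halts.

**A halting run yields a model.** Pad the configurations $K_0,\dots,K_z$ of the run to a common length $N$. Apply Lemma 3, and use $z+2$ copies of $u$ as rows $0,\dots,z+1$.

For even $j\le z$, the copies of $P$ serve as the out-chain of row $j$ and the in-chain of row $j+1$. For odd $j\le z$, the copies of $Q$ do. In both copies, write $K_j$ on the cells $a_i$ or $b_i$, respectively.

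Let $x_0,\dots,x_t$ and $y_0,\dots,y_t$ be such an out-chain and in-chain. Give the variable between $x_i$ and $x_{i+1}$ the value $y_i$. Give the variable between $y_i$ and $y_{i+1}$ the value $x_{i+1}$. Give all remaining dangling variables distinct values outside the heap, and set unconstrained fields to null. No variable is assigned twice, and $\varphi_T$ holds.

Two distinct variables with the same value are local to different rows. They occur at no common cell, so all disequalities hold. Thus $\Delta\wedge\varphi_T$ is satisfiable. ∎

## C Bounded Ladders: Proof of Theorem 1(b)

Fix a list-like shape $\Delta$, a number $n$ such that $\Delta$ has no ladder of length $n$, and $\varphi\in C^2$. By Appendix A, such an $n$ can be computed. Throughout, *bounded* means bounded by a number computable from $\Delta$ and $\varphi$.

### C.1 Frames and Colors

We first normalize $\varphi$. Add that $Alloc$ is the union of the rule concepts. Replace each constant $o$ by a singleton predicate $P_o$. For each field $f$, introduce a total function $g_f$ that is required to agree with $f$ on $Alloc$.

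Working from the inside out, name each subformula $\exists^{\ge t}y\,\theta$ by a unary predicate. Where the predicate holds, $t$ new functions must give distinct witnesses. Where it fails, $t-1$ new functions must list all witnesses. These requirements are universal two-variable sentences with atoms $g(x)=y$.

Finally, eliminate the original binary symbols. Their diagonals become unary predicates, and their values on each unordered pair of distinct elements can be chosen independently of all other pairs.

The result is a sentence $\psi=\forall x\forall y\,\chi$ over unary predicates and a set $G$ of total functions. We include the identity $id$ in $G$ and put $m=|G|$. The truth of $\chi(x,y)$ depends only on the unary predicates at $x$ and $y$ and on the sets $G(x,y)$ and $G(y,x)$, where

$$G(x,y)=\{g\in G:g(x)=y\}.$$

A *frame* is an unfolding followed by finitely many extra elements, each with a new address. For every element $x$ and every $g\in G$, we say that $x$ *holds* the following variable $v(x,g)$:

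- its address, if $g=id$;
- the variable $t$, if $g=g_f$ and the rule instance at $x$ contains $f:t$;
- a new variable occurring only at $x$, otherwise.

We enlarge $k$ by $m$, so that it bounds the depth of the variables in every frame.

A *solution* of a frame consists of a map $h$ from variables to elements and an interpretation of the unary predicates. It must send each address to its element, satisfy the disequalities, interpret the rule concepts correctly, and put $h(o)$ in $P_o$ for each constant $o$ of the start atom. Moreover, the functions $g(x)=h(v(x,g))$ must satisfy $\psi$. By construction, $\Delta\wedge\varphi$ is satisfiable if and only if some frame has a solution.

All colorings $c$ below determine the unary predicates. The *star* of $x$ is the set of tuples

$$\big(c(x),\,c(y),\,G(x,y),\,G(y,x)\big)\qquad\text{with }G(x,y)\neq\emptyset.$$

**Lemma 4.** *For a fixed finite set of colors, the truth of $\psi$ is a computable Presburger condition on the numbers of elements with each star.*

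*Proof.* The sentence forbids certain tuples. The number of pairs $(x,y)$ realizing a tuple with $G(x,y)\ne\emptyset$ is the number of elements whose star contains it. The case $G(y,x)\neq\emptyset$ is symmetric.

Let $n_c$ be the number of elements of color $c$. Let $e_{cd}$ count the pairs of colors $(c,d)$ for which one of the two sets is nonempty. Both are linear in the star counts. The tuple $(c,d,\emptyset,\emptyset)$ is absent exactly when $n_cn_d=e_{cd}$. Since $e_{cd}\le m(n_c+n_d)$, this equation implies $\min(n_c,n_d)\le2m$. It is therefore a finite disjunction of linear conditions. ∎

The *profile* of $x$ is the vector $(c(g(x)))_{g\in G}$.

**Lemma 5.** *A frame with a solution has a solution with a coloring by boundedly many colors such that:*

*(C1) if $c(g'(g(x)))=c(x)$, then $g'(g(x))=x$;*

*(C2) if two variables occur at a common element and have different values, then these values have different colors.*

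*Proof.* The graph with edges $x\to g'(g(x))$, loops omitted, has out-degree at most $m^2$. Color it properly with $2m^2+1$ colors and refine by the unary predicates. This gives (C1). To obtain (C2), we first redirect some pointers.

Link two variables if they are held by one element and have the same value. Call the connected classes *groups*. The span of a group is the union of the spans of its variables, so groups have depth at most $k$. A group is *rigid* if it contains some $v(x,g)$ such that $g'(g(x))=x$ for some $g'$. Groups containing an address are rigid. An element $y$ is the value of at most $m$ rigid groups, since each is determined by one of the elements $x=g'(y)$.

Form a *pool* by taking $2k+1$ elements of each profile, or all of them if there are fewer. For each rigid group with value in the pool, mark both ends of its span. Boundedly many elements are marked. A non-rigid group is *movable* if its span contains no marked element and the profile of its value has $2k+1$ representatives in the pool.

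Process the movable groups in the order of their left ends. Give each group $B$ a new value in the pool, with the same profile as its old value. Choose it different from the values of all immovable or already processed groups whose spans meet that of $B$.

Such a choice exists. Indeed, a group that excludes a candidate either was processed earlier or has a marked element in its span. In both cases its span contains an end of the span of $B$. So at most $2k$ candidates are excluded.

Profiles are unchanged. Variables that occur at a common element and had different values still have different values. Variables held by a common element that had equal values still have equal values. If $c(g'(g(x)))=c(x)$ holds now, then it held before, because the profile of $g(x)$ is unchanged. In that case both pointers belong to rigid groups and have not moved. Hence (C1) and all stars are preserved, and by Lemma 4 we still have a solution.

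Every non-rigid group now has its value in the pool or a marked element in its span. These groups therefore take boundedly many values. Give each such value a color of its own.

Next, join two distinct elements if they are the values of rigid groups with intersecting spans. Any $t$ elements are the values of at most $mt$ rigid groups, and so induce at most $kmt$ edges. This graph can be properly colored with $2km+1$ colors. The common refinement of our colorings satisfies (C1) and (C2). ∎

### C.2 Certificates

Fix the set of colors from Lemma 5. A *labeling* of a frame assigns to each variable $v$ a vector $\lambda(v)$ of colors indexed by $G$. It is intended to be the profile of the value of $v$. The color of $v$ is $\lambda(v)_{id}$. For an element $x$, write $\lambda(x)$ and $c(x)$ for the vector and the color of its address.

Link two variables if they are held by one element and have the same color. Call the connected classes *bundles*. Like groups, they have depth at most $k$.

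An *arc* is a pair $a=(x,B)$ such that $x$ holds a variable of the bundle $B$. Its *owner* is $\operatorname{own}(a)=x$. An element owns at most $m$ arcs, and they have distinct colors. We order the arcs by owner and then by color.

A labeling is *admissible* if it satisfies the five conditions (A1)–(A5) below.

**(A1)** $\lambda$ is constant on bundles, $\lambda(x)_g$ is the color of $v(x,g)$, and every $\lambda(v)$ equals $\lambda(y)$ for some element $y$.

**(A2)** The colors agree with the rule concepts and the predicates $P_o$. The two sides of each disequality have different colors.

**(A3)** No bundle contains two addresses.

Write $\lambda(a)$ for the vector of the bundle of $a$. A bundle and its arcs are *fixed* if the bundle contains an address, and *loose* otherwise. An arc $a=(x,B)$ is *tied* if $c(x)$ is an entry of $\lambda(a)$. If $a$ is tied and $B$ contains the address of $y$, then $y$ owns exactly one arc of color $c(x)$. We call it the *mate* of $a$.

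**(A4)** Distinct fixed tied arcs have distinct mates. The mate $b$ of such an arc $(x,B)$ satisfies $\lambda(b)=\lambda(x)$. If $b$ is fixed, its bundle contains the address of $x$.

The *predicted star* of $x$ consists of the following tuples, for $g\in G$:

$$\big(c(x),\ \lambda(x)_g,\ \{g':\lambda(x)_{g'}=\lambda(x)_g\},\ \{g':\lambda(v(x,g))_{g'}=c(x)\}\big).$$

**(A5)** The numbers of predicted stars satisfy the condition of Lemma 4.

Let $D$ consist of all loose tied arcs and all fixed tied arcs with a loose mate. For $a,b\in D$, write $a\sim b$ if $a=b$ or if both are loose and have the same bundle. A *mate pair* consists of a fixed arc of $D$ and its mate. Mate pairs are disjoint by (A4).

**Definition 4 (Certificate).** A *certificate* consists of an admissibly labeled frame, an equivalence $\approx$ on $D$ that relates only arcs with the same owner, and an involution $\sigma$ of $D$ such that:

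**(S1)** $\lambda(a)=\lambda(\operatorname{own}(\sigma a))$;

**(S2)** $a\sim b$ if and only if $\sigma a\approx\sigma b$;

**(S3)** $\sigma$ exchanges the two arcs of each mate pair.

**Lemma 6.** *Some frame has a solution if and only if a certificate exists.*

*Proof.* Take a solution as in Lemma 5, and let $\lambda(v)$ be the profile of $h(v)$. By (C2), $h$ is constant on bundles. By (C1) and (C2), the predicted stars are the true ones.

Let $a=(x,B)$ be tied, and put $y=h(B)$. By (C1), the arc of $y$ with color $c(x)$ has value $x$. Call this arc $\sigma a$. Then $\sigma$ is an involution of the tied arcs that sends fixed arcs to their mates. Conditions (A1)–(A5) follow, and $D$ is invariant under $\sigma$. Define $\approx$ by (S2). It relates only arcs with the same owner, because arcs related by $\sim$ have the same value. This is a certificate.

Conversely, take a certificate. Define $h$ on each bundle $B$ as follows.

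- If $B$ contains the address of $y$, put $h(B)=y$.
- If $B$ is loose and has a tied arc $a$, put $h(B)=\operatorname{own}(\sigma a)$. By (S2), this does not depend on $a$.
- Otherwise, choose any element with the same vector as $B$.

In all cases $\lambda(h(v))=\lambda(v)$. Hence $\lambda(x)$ is the true profile of $x$. By construction and (S3), every $a\in D$ has value $\operatorname{own}(\sigma a)$.

Let $a=(x,B)$ be tied, with value $y$. We claim that the arc of $y$ with color $c(x)$ has value $x$. If $a\notin D$, this is (A4). If $a\in D$, then $\sigma a$ is owned by $y$, has color $c(x)$ by (S1), and has value $\operatorname{own}(a)=x$.

The claim shows that the fourth components of the predicted stars are correct. The other components are correct because variables held by one element have equal values exactly when they have equal colors. By (A2), (A5) and Lemma 4, we have a solution. ∎

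### C.3 Bounded Alternation

Fix a certificate. Let $J$ be the graph on $D$ that joins distinct arcs related by $\sim$ or $\approx$. By (S2), $\sigma$ exchanges these two relations, so it is an automorphism of $J$. Each $\approx$-class has at most $m$ arcs, and hence so does each $\sim$-class.

The next lemma is the only place where we use the bound on ladders.

**Lemma 7.** *There is a computable $\kappa$ such that, in every certificate, $\operatorname{alt}(A,B)\le\kappa$ for all disjoint connected sets $A,B$ of $J$ with no edge between them.*

*Proof.* Choose $\ell_0$ with $\sum_{\ell\le\ell_0}1/\ell>12kmn$. Put $N=6n\ell_0$ and $\kappa=mN$. Suppose that $\operatorname{alt}(A,B)>\kappa$. Keeping every $m$-th pair, we obtain $a_1<b_1<\dots<a_N<b_N$ such that the owners $z_i$ of the $a_i$ are strictly increasing.

*Choosing a scale.* Let $n_\ell$ count the loose bundles whose spans contain at least $\ell$ of the $z_i$. Bundles have depth at most $k$, so $\sum_\ell n_\ell\le kN$. Hence some $\ell\le\ell_0$ satisfies

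$$n_\ell<\frac{N}{12mn\ell}.$$

Call these $n_\ell$ bundles *long*, and the other loose bundles *short*. Together the long bundles have fewer than $N/(12n\ell)$ arcs in $D$.

There are $\lfloor N/(6n\ell)\rfloor\ge N/(12n\ell)$ disjoint intervals, each spanned by $6n\ell$ consecutive $z_i$. One of them, $W$, contains no owner of such an arc. Divide the $z_i$ in $W$ into $6n$ runs of length $\ell$, and call their spans *segments*. Divide the segments into three consecutive *parts* of $2n$ segments each.

*Finding chains.* Let $z_i$ be the right end of the first or the second part. Follow a path in $A$ from $a_i$ towards $a_N$, and stop as soon as the owner lies at or beyond an end of $W$. Every step starts in $W$. It therefore either keeps the owner or stays within a short bundle.

Within a bundle, the variables are connected through the elements that hold them. Thus the first and the last owner of our path are joined by a simple path of elements and variables, using only short bundles that have an arc in $A$. These variables are not addresses. Each is held by two elements, so none of them was added when the frame was formed. The simple path is therefore a chain of the unfolding.

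Say that a chain *crosses* a part if it has cells at or beyond both ends of that part. The chain from the first boundary crosses part 1, or parts 2 and 3. The chain from the second boundary crosses part 3, or parts 1 and 2. Hence at least two parts are crossed by chains obtained from $A$. The same holds for $B$, since $z_i\le\operatorname{own}(b_i)\le z_{i+1}$.

So some part is crossed by a chain $P$ obtained from $A$ and a chain $Q$ obtained from $B$. They have no common variable, since a loose bundle with arcs in both $A$ and $B$ would give an edge between these sets. A variable of a short bundle cannot jump over a segment, so both chains meet all $2n$ segments of the part. Choosing cells of $P$ and $Q$ in alternate segments gives a ladder of length $n$, a contradiction. ∎

### C.4 Sorting the Arcs

In the order of $D$, the $\sim$-classes have depth at most $k+1$, and the $\approx$-classes have depth at most $m$. The mate pairs have depth at most $km$: the owners of each pair lie in the span of its fixed bundle, and each fixed bundle accounts for at most $m$ pairs. Put $K=k+1+m+km$.

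Define a language $L$ as follows. Take an admissibly labeled frame and an equivalence $\approx$ on $D$ that relates only arcs with the same owner. Take also a partition of $D$ into *clusters*, of depth at most $K$, that splits no $\sim$-class, $\approx$-class or mate pair. Write one letter for each $a\in D$, in order. The letter contains $\lambda(a)$, $\lambda(\operatorname{own}(a))$, and the codes of the four families.

Conditions (S1)–(S3) are MSO properties of such a word together with $\sigma$. Call an involution of the positions *proper* if it satisfies them. A word of $L$ with a proper involution yields a certificate.

A *Parikh automaton* is a finite automaton, here with $\varepsilon$-transitions, together with a Presburger condition on how often each transition is used. The language $L$ is effectively recognized by one. Indeed, the automaton guesses the annotated frame and reads only the letters of $D$. By Lemma 1, all requirements other than (A5) are regular, and (A5) is a Presburger condition.

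Put $\nu=8K\kappa+1$. A *round* chooses some clusters of a word, each consisting of at most $\nu$ contiguous factors. It deletes them and appends them one after another, in any order, keeping the order within each cluster. Every coded set lies within one cluster, so the codes still describe the same sets. Hence a round does not affect the existence of a proper involution.

For a language $L'$ of such coded words, let $E(L')$ be the set of results of one round.

**Lemma 8.** *From a Parikh automaton for $L'$ one can compute a Parikh automaton for $E(L')$.*

*Proof.* A *type* consists of a cluster number $j\le K$ and pairs of states $(p_1,q_1),\dots,(p_t,q_t)$ with $1\le t\le\nu$. The new automaton has two phases.

In the first phase it simulates the old automaton on the input. It may open a type with number $j$ whenever no cluster or type with that number is in progress. It must then make the jumps $p_1\to q_1,\dots,p_t\to q_t$ in this order, at moments of its choice. It reads no letter with cluster number $j$ until the last jump closes the type. The phase ends in a final state with nothing in progress.

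In the second phase it reads complete clusters one after another. For each, it guesses a type with the number of that cluster and a division into $t$ nonempty factors. It simulates a run from $p_i$ to $q_i$ on the $i$-th factor.

The Presburger condition says that each type is used equally often in the two phases, and that all simulated transitions together satisfy the old condition.

Every word of $E(L')$ is accepted, by cutting up a run on the original word. Conversely, take an accepting run. Match the occurrences of each type in the two phases, and insert the factors at the jumps. This gives a word accepted by the old automaton. In it, the factors inserted for one occurrence of a type form one cluster, because no other letter with their number intervenes. So the input results from this word by a round. ∎

**Lemma 9.** *There is a computable $w\geq2$ such that, if a certificate exists, some word of $E^{K+1}(L)$ has a proper involution whose edges, together with the successor edges, form a graph of tree-width at most $w$.*

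*Proof.* Take a certificate. Let the clusters be the connected components of $J$ with the mate pairs added as edges. The span of a cluster is covered by the spans of its classes and pairs, so clusters have depth at most $K$. We thus obtain a word of $L$.

By (S3), each cluster is either a component $C$ of $J$ or a union $C\cup\sigma C$. By Lemma 7 and (1), two distinct clusters have alternation at most $4\kappa$.

*Sorting.* In each of $K$ rounds, move every unmoved cluster whose span contains the span of no other unmoved cluster. To see that this is allowed, let $X$ be such a cluster. If another unmoved cluster has a position within the span of $X$, then its span contains an end of $X$. There are at most $2K$ such clusters, and each meets at most $4\kappa$ gaps of $X$. Hence $X$ consists of at most $\nu$ factors.

A sequence of nested spans has at most $K$ members, so after $K$ rounds every cluster is contiguous. Use one more round to make each set $Y=C\cup\sigma C$ contiguous. Such a set consists of one or two clusters.

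*Width.* Fix such a set $Y$. For an initial segment $I$ of $D$ in its *original* order, put

$$U=Y\cap I\cap\sigma I.$$

This set is invariant under $\sigma$. As $I$ grows, $U$ grows from $\emptyset$ to $Y$ by one $\sigma$-orbit at a time.

At most $Km^2$ edges of $J$ leave $I$. Since $\sigma$ is an automorphism, at most $2Km^2$ edges leave $U$. Delete their endpoints. The graph $J$ has degree at most $2m$, so the rest of $Y$ has boundedly many components, each inside or outside $U$. By Lemma 7 and (1), $\operatorname{alt}(U,Y\setminus U)$ is bounded.

The sorted word lists each cluster in its original order. Therefore boundedly many of its successor edges join $U$ to $Y\setminus U$. No edge of $\sigma$ does.

Now list the sets $Y$ in their order in the sorted word, and list each of them orbit by orbit as above. Every cut in this listing is crossed by boundedly many edges. The graph thus has bounded cutwidth, and hence bounded tree-width. ∎

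**Proof of Theorem 1(b).** Rounds do not affect the existence of a proper involution. So by Lemmas 6 and 9, $\Delta\wedge\varphi$ is satisfiable if and only if some word of $E^{K+1}(L)$ has a proper involution with tree-width at most $w$.

By Lemma 8, compute a Parikh automaton for this language. Represent a run as a path labeled by transitions, with $\sigma$ as a binary relation on the transitions that read a letter. The $\varepsilon$-transitions only subdivide or extend the path, so the tree-width stays at most $w$.

MSO expresses that the path is a run from an initial to a final state and that $\sigma$ is proper. By the Semilinearity Theorem, the transition counts of such structures of tree-width at most $w$ form a computable Presburger set. It remains to test whether this set meets the acceptance condition of the automaton, which is decidable. ∎

## D Trees: Proof of Theorem 2

**Ladders.** Apart from null, which is stored only in the root, the dangling variables correspond to the edges of the tree. Chains without common variables are therefore edge-disjoint paths. Each is a union of at most two descending paths.

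Consider two edge-disjoint descending paths $P$ and $Q$, where the top of $P$ is not later than the top of $Q$. Except for its top, $Q$ lies in the subtree below its first edge. This subtree is an interval of the preorder, and it contains no cell of $P$. So the two paths have alternation at most 2, in either order. By (1), there is no ladder of length 9.

**Levels.** Concept inclusions along $left$ and $right$ define the left children, the right children, and the leftmost and rightmost branches. We require the following in $\mathcal L$, restricting roles by products $C\times\top$.

1. At left children, $sib\sqsubseteq rv$.
2. At right children off the rightmost branch, $up\sqsubseteq lv^-$.
3. At left children off the leftmost branch, $up\sqsubseteq rv^-$.
4. A cell off the rightmost branch has the same rule concept as its $rv$-successor.

We claim that every level is full, and that $rv$ links each cell of a level, except the last, to its right neighbor. This is trivial for the root. Suppose it holds for some level. By (4), this level consists entirely of leaves or entirely of inner cells.

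In the second case, requirement 1 links siblings on the next level. Let $y,z$ be neighbors on the present level, let $y'$ be the right child of $y$, and let $z'$ be the left child of $z$. The shared variables and requirements 2 and 3 give

$$rv(y)=z\ \Rightarrow\ up(y')=z\ \Rightarrow\ lv(z)=y'\ \Rightarrow\ up(z')=y'\ \Rightarrow\ rv(y')=z'.$$

This proves the claim.

Conversely, every complete binary tree satisfies requirements 1–4 under a suitable valuation. Let $rv$ point to the right neighbor, and let $lv$ point to the left neighbor of the left child, using null where these do not exist.

**Computations.** Given a Turing machine, label the cells with configuration symbols and fillers. Level 1 spells the initial configuration on two tape squares. A finite automaton, whose states are concepts, runs along $rv$ and ignores the fillers. It checks that the left children of the symbol-carrying cells spell the next configuration. All other children carry fillers, except the one on the rightmost branch, which carries a new blank. Finally, require that the leaves spell a halting configuration.

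These conditions are concept inclusions. Level $d\geq1$ then holds the configuration after $d-1$ steps, on $d+1$ squares. Hence the formula is satisfiable together with $\Delta_{tree}$ if and only if the machine halts. ∎
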